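\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Cc}{C_{\mathrm{caus}}}
\newcommand{\Hs}{\mathsf H}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}

\title{\bfseries Extremal Capacity of Binary-Input Multiple-Access\\
Channels with Causal Observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how much a receiver can gain by causally selecting among the ports of a multiple-access channel with $K$ binary senders. On Meng's mixed erasure channel, causal observation attains the sum capacity of the best port and no more. Let $F_K(c)$ be the supremum of the causal sum capacity, under vanishing average error, over finite channels whose best port has sum capacity at most $c$. The numbers of ports and outputs are unrestricted. Channels with no hidden state and no feedback give $F_K(c)=\Omega\bigl(K/(c^{-1}+\log\log\log K)\bigr)$, so the largest gain over the best port has order $K$. For fixed $c$ we prove $F_K(c)\le(1+o(1))K/\log^*K$; a linear gain therefore requires ports of vanishing capacity. As $K\to\infty$, the bounds agree to first order in two ranges: $F_K(c)\sim K/3$ when $(\log K)^{0.9}\le c=o(\log K)$, and $F_K(c)=(K+c)/2-O(\log K)$ when $5\log K\le c\le K$. The order of $F_K(c)$ for fixed $c$ remains open. The converses come from repeated resampling of the input process and also hold with noiseless feedback. The construction also yields ordinary binary-input channels on which feedback multiplies the sum capacity by a factor of order $K$.
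\end{abstract}

\section{Introduction}

A receiver that reads one of several ports at each channel use can base its choice on what it has already seen. Meng~\cite{Meng} considers two binary senders and two erasure ports whose qualities are exchanged by a hidden block state. The receiver learns the state and attains the sum capacity of the good port. It can do no better, because the other port is a degraded copy of the good one. A companion paper applies state learning to an interference channel~\cite{MengIC}. We ask how far the best-port limit can be exceeded when the senders remain binary but the ports are arbitrary.

Past outputs carry information about the messages as well as the state. Conditioned on those outputs, independent senders become dependent, and the receiver may choose a port that is useful only for dependent inputs. Feedback exploits dependence in a related way~\cite{GW}, although on Gaussian channels it can at most double the sum capacity~\cite{Thomas}. For $K$ senders, a single-user argument bounds gains of this kind by $K$. Yao and Jafar give that argument for non-signaling assistance~\cite{YJ1} and approach the factor $K$ in that setting with growing input alphabets~\cite{YJ2}. Binary inputs add a difficulty. A sender has one bit per use with which both to deliver data and to prepare the receiver's later choices.

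Our main results bound the largest causal sum capacity in terms of $K$ and the best-port capacity $c$, allowing any finite numbers of ports and outputs. If $c=o(K)$, the average rate per sender is asymptotically at most one half, and $c=5\log K$ suffices to reach it. If $c=o(\log K)$, the limit drops to one third, and $c=(\log K)^{0.9}$ suffices. For fixed $c$, the optimal rate per sender tends to zero, but no faster than $1/\log\log\log K$. For sufficiently small $c$, the gain over the best port is proportional to $K$. All the constructions use a single state, so none of these gains comes from learning the channel.

The converse replaces the input process by its decoupled tangent sequence, a standard construction in probability~\cite{dlPG}. Each replacement raises the input entropy by nearly the sum rate, while a measure of dependence among the senders grows by at most one exponential. The closest earlier converses are the dependence-balance bounds of Hekstra and Willems~\cite{HW} and their extension with auxiliary receivers by Gohari and Kramer~\cite{GK}. A single replacement is in their spirit. We know of no earlier iteration of this kind, nor of a general bound showing that the feedback sum capacity with binary inputs is $o(K)$ when the sum capacity without feedback is bounded.

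The constructions use ports that erase unless the inputs pass a joint test, as do the channels in~\cite{NELH,YJ2}. They combine a random partition into balls~\cite{CKR} with the Hamming weight modulo an integer, which Kamp and Zuckerman~\cite{KZ} use to extract randomness from bit-fixing sources. The main new estimate gives a port that identifies one of many well-separated sets without error, yet has almost no capacity under any independent inputs.

\section{Channel Model and Best-Port Capacity}

\subsection{Ports and causal policies}

The senders have independent uniform messages $J=(J_1,\ldots,J_K)$, and their inputs at time $t$ form $X_t\in\{0,1\}^K$. A hidden state $H$, independent of $J$, is fixed during the block and takes finitely many values, each with positive probability. The receiver selects a port $S_t$ from a finite set, as a function of $Y^{t-1}$ and an independent seed. Given the past, $H=h$, $S_t=s$, and $X_t=x$, the output $Y_t$ has law $W_{hs}(\cdot\mid x)$ on a finite alphabet. Switching is free. The senders do not know $H$ and, unless stated otherwise, have no feedback. Let $\Cc(W)$ be the supremum of the sum rates achievable with vanishing average error.

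Logarithms are binary unless written $\ln$. We write $\log^{(j)}$ for the $j$-fold logarithm, with $\log^{(0)}x=x$, and $\log^*x$ for the least $j$ with $\log^{(j)}x\le1$. The binary entropy is $h_2$, the Hamming weight is $|x|$, the Hamming distance is $\dist$, and $\bot$ is an erasure.

\subsection{The extremal problem}

An ordinary multiple-access channel $V$ has sum capacity $C_0(V)=\max_\pi I(X;Y)$, where $\pi$ ranges over product input laws~\cite{EGK}.

\begin{definition}[Extremal sum capacity]
The best-port capacity of $W$ and the extremal function are
\[
 c(W)=\min_h\max_s C_0(W_{hs}),\qquad
 F_K(c)=\sup\{\Cc(W):c(W)\le c\}\quad(c>0).
\]
The supremum is over all finite channels with $K$ binary senders.
\end{definition}

In the notation of~\cite{Meng}, the channel studied there has $\Cc(W)=c(W)=p_{\mathrm g}$. With a single state, $c(W)$ is the sum capacity under both fixed and open-loop observation.

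\subsection{An example with two senders}

Take one state and three ports. The first reveals $x_1\oplus x_2$ with probability $1/2$ and otherwise erases. The other two, indexed by $s\in\{0,1\}$, output $x_1$ or $x_2\oplus s$ with equal probability, without indicating which. If independent inputs give such a port output mean $m$, its mutual information is at most $h_2(m)-2m(1-m)$, which is at most $1/2$ by Pinsker's inequality. Thus $c(W)=1/2$.

With a common linear erasure code, as in computation coding~\cite{KM,NG}, the senders deliver the sum modulo two of their $k$-bit messages in $2k+o(k)$ uses. They then send the messages uncoded. The receiver selects $s=x_1\oplus x_2$ and reads $x_1$ without noise. Hence $F_2(1/2)\ge2/3$.

\section{Extremal Capacity and the Gain over the Best Port}

\begin{theorem}[Upper bounds]\label{thm:upper}
For all $K$ and $c>0$,
\begin{equation}
 F_K(c)\le\min\{Kc,\ (K+c)/2\}.\label{eq:basic}
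\end{equation}
As $K\to\infty$,
\begin{align}
 F_K(c)&\le(1+o(1))\frac K{k+1}
 &&\text{if $k\ge1$ is a fixed integer and $c=o(\log^{(k-1)}K)$},\label{eq:stairs}\\
 F_K(c)&\le(1+o(1))\frac K{\log^*K}
 &&\text{if $c$ is fixed}.\label{eq:logstar}
\end{align}
The same bounds hold if every sender has noiseless, strictly causal output feedback.
\end{theorem}

\begin{proof}
Choose a state in which every port has $C_0\le c$. A sequence of codes with vanishing error keeps that property when we condition on this state and fix the best seed. We may therefore assume one state and a deterministic policy. By Fano's inequality, it suffices to bound $R=I(J;Y^n)/n$.

Given $Y^{t-1}$ and the messages $J_{-i}$ of the other senders, only input $i$ can vary at time $t$. Hence $nR\le\sum_iI(J_i;Y^n\mid J_{-i})\le nKc$. Proposition~\ref{prop:iterate} in Section~\ref{sec:decouple} gives $2R\le K+c$ and, for $0<\delta\le1$ and $k\ge1$,
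\begin{equation}
 R\le\frac K{k+1}+\delta K+d_k,\qquad
 d_1=c+2,\qquad 2\le d_{j+1}\le2^{4d_j/\delta}.\label{eq:master}
\end{equation}
Fix $\delta$ and $k$. If $c=o(\log^{(k-1)}K)$, induction gives $d_j=o(\log^{(k-j)}K)$ for $j\le k$, so $d_k=o(K)$. Since $\delta$ is arbitrary,~\eqref{eq:stairs} follows.

For fixed $c$, put $\ell=\log^*K$, $\delta=\ell^{-2}$, and $u_j=8d_j/\delta$. Then
$u_{j+1}\le(u_j/2)2^{u_j/2}\le2^{u_j}$. Choose $k=\ell-\log^*u_1-1$, which is $(1-o(1))\ell$. We obtain $\log^*u_k\le\ell-2$ and hence $d_k\le u_k<\log K$. Substitution in~\eqref{eq:master} proves~\eqref{eq:logstar}.
\end{proof}

\begin{theorem}[Lower bound for every port capacity]\label{thm:lower}
There is an absolute constant $\alpha>0$ such that, for all $K\ge16$ and $c>0$,
\begin{equation}
 F_K(c)\ge\frac{\alpha K}{c^{-1}+\log\log\log K}.\label{eq:lower}
\end{equation}
Channels with one state and deterministic observation policies suffice.
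\end{theorem}

\begin{proof}
Let the senders hold their input $X$ constant for a frame of $T$ uses, and let the receiver restart its policy in every frame. The frames form an ordinary memoryless multiple-access channel. Suppose that, for uniform $X$, the receiver finds a point within distance $\eta K$ of $X$ with probability at least $\sigma$, where $\eta<1/2$. A ball of that radius has at most $2^{Kh_2(\eta)}$ points. Conditioning on the success indicator, which has entropy at most one bit, gives
\begin{equation}
 \Cc(W)\ge\frac{I(X;Y^T)}T\ge\frac{\sigma(1-h_2(\eta))K-1}T.\label{eq:frame}
\end{equation}

Apply Proposition~\ref{prop:refine} of Section~\ref{sec:ports} with $\eta=1/4$ and a constant $B_0$. For large $K$, it gives a procedure with $L+2=O(\log\log\log K)$ readings that finds such a point, without any erasure, on three quarters of all inputs. The ports for reading $l$ have $C_0\le\gamma_l$, and $\sum_l\gamma_l=O(1)$.

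Follow each port for reading $l$ by an independent erasure with retention probability $\min\{1,c/\gamma_l\}$. By convexity of mutual information in the channel, every port now has $C_0\le c$. The receiver repeats each reading until it is retained. On the inputs just described, the expected number of uses is at most $T_0=L+2+c^{-1}\sum_l\gamma_l$. With $T=\lceil2T_0\rceil$, Markov's inequality gives $\sigma=3/8$ in~\eqref{eq:frame}. This proves~\eqref{eq:lower} for large $K$. For bounded $K$, an erasure channel from one sender gives $F_K(c)\ge\min\{c,1\}$, and we decrease $\alpha$.
\end{proof}

Together with~\eqref{eq:basic}, this shows that $F_K(c)=\Theta(Kc)$ for $c\le1/\log\log\log K$. In particular,
\[
 \sup_{c>0}F_K(c)/c=\Theta(K).
\]
A gain of this order forces $c\to0$. Indeed, for fixed $0<c_0<M$, the ratio $F_K(c)/c$ is $o(K)$ uniformly on $[c_0,M]$ by~\eqref{eq:logstar} and monotonicity, and is at most $K/M$ for $c>M$.

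\begin{theorem}[The rates one half and one third]\label{thm:exact}
For all sufficiently large $K$ and $5\log K\le c\le K$,
\begin{equation}
 \frac{K+c}2-3\log K\le F_K(c)\le\frac{K+c}2.\label{eq:half}
\end{equation}
If $K\to\infty$ and $(\log K)^{0.9}\le c=o(\log K)$, then
\begin{equation}
 F_K(c)=(1+o(1))K/3.\label{eq:third}
\end{equation}
Channels with one state suffice for both lower bounds.
\end{theorem}

\begin{proof}
The upper bounds are~\eqref{eq:basic} and~\eqref{eq:stairs} with $k=2$.

For~\eqref{eq:half}, put $m=\lfloor c-5\log K\rfloor$ and $f(x)=(x_{m+1},\ldots,x_K)$. Take a map $\xi$ from Lemma~\ref{lem:hash}, with $r=\lceil2\log K\rceil$ output bits. Every port reveals $x_1,\ldots,x_m$. One port also reveals $\xi(f(x))$. For each $s\in\{0,1\}^r$, another also reveals $f(x)$ if $\xi(f(x))=s$, and erases it otherwise. By~\eqref{eq:split}, every port has
\[
 C_0\le m+\log(K^4+1)+3\le c.
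\]
In two uses, the first $m$ senders transmit two bits each and the others repeat one bit. The receiver reads $s=\xi(f(x))$ and then selects port $s$. It recovers $K+m$ bits, which proves~\eqref{eq:half}.

For~\eqref{eq:third}, fix $\eta$ and apply Proposition~\ref{prop:refine} with $B_0=\lceil(\log K)^{0.85}\rceil$. For large $K$, we have $B_1\ge(\log K)^{1.02}\ge2\log K$, so there are three readings. Every port has $C_0\le C_\eta B_0\le c$. Use~\eqref{eq:frame} with $T=3$ and $\sigma=1-\eta$, and let $\eta\to0$ after $K\to\infty$.
\end{proof}

\section{Decoupling the Input Process}\label{sec:decouple}

\subsection{Surrogate processes and reference laws}

Fix one state in which all ports have $C_0\le c$, a deterministic policy, and a code of length $n$, possibly with feedback. Write $W_t(y\mid x)$ for the port selected at time $t$, suppressing its dependence on $y^{t-1}$. Then
\begin{equation}
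 nR=I(J;Y^n)=H(Y^n)-\mathsf N,\qquad
 \mathsf N=\sum_tH(Y_t\mid X_t,Y^{t-1}).\label{eq:rate}
\end{equation}

Consider sequences $\omega=(A_t,X_t,Y_t)_{t\le n}$ with $A_t\in\{0,1\}^k$, and put $G_t=(A^t,X^{t-1},Y^{t-1})$. A law $P$ of such a sequence is a \emph{surrogate of order $k$} if, for every $t$,
\begin{enumerate}
\item[(i)] $P(y_t\mid g_t,x_t)=W_t(y_t\mid x_t)$;
\item[(ii)] $(X_t,Y^t)$ has the same law as under the code.
\end{enumerate}
Thus $H(Y^n)$ is unchanged and $\sum_tH(Y_t\mid G_t,X_t)=\mathsf N$. The input entropy of a surrogate is
\[
 \Hs(P)=\frac1n\sum_tH(X_t\mid G_t)\le K.
\]
A \emph{reference law} of order $k$ has the form
\begin{equation}
 Q=\prod_t2^{-k}Q_t(x_t\mid g_t)W_t(y_t\mid x_t),\qquad
 Q_t(x_t\mid g_t)=\prod_{i=1}^KQ_{it}(x_{it}\mid a^t,x_i^{t-1},y^{t-1}).\label{eq:reference}
\end{equation}
It describes independent senders who see public coins and past outputs. We say that $P$ has \emph{dependence at most $d$} if $D(P\|Q)\le nd$ for some reference law of the same order.

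The code defines a surrogate $P_0$ of order zero. For fixed $y^n$, its encoding constraints factor over the independent messages, so $P_0$ is itself a reference law. Moreover,
\begin{equation}
 n\Hs(P_0)=H(X^n,Y^n)-\mathsf N\ge nR.\label{eq:start}
\end{equation}

\subsection{One resampling step}

\begin{lemma}[Entropy increment]\label{lem:step}
Let $P$ be a surrogate of order $k$ with dependence at most $d$, and let $\tau>0$. There is a surrogate $P'$ of order $k+1$, with dependence at most $2d+2+c2^\tau$, such that
\begin{equation}
 \Hs(P')\ge\Hs(P)+R-\frac{d+1}\tau K-c2^\tau-k-2.\label{eq:step}
\end{equation}
For $P=P_0$, there is a surrogate $P_1$ of order one with dependence at most $c+2$ and $\Hs(P_1)\ge\Hs(P_0)+R-c$.
\end{lemma}

\begin{proof}
Choose $Q$ with $D(P\|Q)\le nd$. The chain rule splits this divergence into a nonnegative part $D_A$, contributed by the $A_t$, and
\[
 D_X=\sum_t\E\log\frac{P(X_t\mid G_t)}{Q_t(X_t\mid G_t)}\ge0.
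\]
Define the flags $Z_t=\ind\{P(X_t\mid G_t)>2^\tau Q_t(X_t\mid G_t)\}$, and put
\[
 \beta=\frac1n\sum_tP(Z_t=1),\qquad
 \iota=\frac1n\sum_tP(Z_t=0)\,I(X_t;Y_t\mid G_t,Z_t=0).
\]
Given $G_t=g$, data processing to the flag shows that the divergence between the two input laws is at least $\tau P(Z_t=1\mid g)-1$. Also, if $q$ is the output law induced by the product input $Q_t(\cdot\mid g)$, then
\[
 P(Z_t=0\mid g)\,I(X_t;Y_t\mid g,Z_t=0)
 \le\sum_{x\text{ unflagged}}P(x\mid g)D(W_t(\cdot\mid x)\|q)\le2^\tau c.
\]
Consequently,
\begin{equation}
 \beta\le(d+1)/\tau,\qquad\iota\le c2^\tau.\label{eq:flags}
\end{equation}

\emph{Construction.} Given $\omega$, draw $X_1',\ldots,X_n'$ independently. If $Z_t=1$, set $X_t'=X_t$. Otherwise draw $X_t'$ from the conditional law of $X_t$ given $(G_t,Z_t=0,Y_t)$. Let $\widetilde P$ be the joint law. Given $A_t$ and all variables from earlier times, $(Z_t,X_t',Y_t,X_t)$ takes the value $(z,x',y,x)$ with probability
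\begin{equation}
 P(X_t=x',Z_t=z\mid g_t)\,W_t(y\mid x')\times
 \begin{cases}
 \ind\{x=x'\},&z=1,\\
 P(x\mid g_t,Z_t=0,y),&z=0.
 \end{cases}\label{eq:joint}
\end{equation}
For $z=0$, this holds because $X_t$ and $X_t'$ are independent and identically distributed given $(G_t,Z_t=0,Y_t)$. Let $P'$ be the law of $\omega'=((A_t,Z_t),X_t',Y_t)_{t\le n}$. Summing~\eqref{eq:joint} over $x$ verifies (i) and (ii).

\emph{Dependence.} Define $\widetilde Q$ by drawing each $A_t$ uniformly and replacing~\eqref{eq:joint} by
\[
 \tfrac12Q_t(x'\mid g_t)\,W_t(y\mid x')\times
 \begin{cases}
 \ind\{x=x'\},&z=1,\\
 Q_t(x\mid g_t),&z=0.
 \end{cases}
\]
For fixed $(a^n,z^n,y^n)$, this law equals
$2^{-n(k+1)}\prod_tW_t(y_t\mid x_t')\prod_iq_i(x_i^n,x_i'^{\,n})$.
Here each $q_i$ is a probability law whose marginal through time $t$ depends only on $(a^t,z^t,y^{t-1})$. Summing out each $x_i^n$ and factoring in time shows that the law $Q'$ of $\omega'$ under $\widetilde Q$ is a reference law of order $k+1$. By data processing,
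\[
 D(P'\|Q')\le D(\widetilde P\|\widetilde Q)
 =D_A+n+D_X+\sum_t\E\left[\ind\{Z_t=0\}
 \log\frac{P(X_t\mid G_t,Z_t,Y_t)}{Q_t(X_t\mid G_t)}\right].
\]
Removing $Y_t$ from the numerator decreases the last sum by $n\iota$. Removing the indicator then adds a nonnegative conditional divergence. Since $Z_t$ is a function of $(G_t,X_t)$, the resulting sum is $D_X+\sum_tH(Z_t\mid G_t)\le D_X+n$. Hence
\begin{equation}
 D(P'\|Q')\le n(2d+2+\iota).\label{eq:dep}
\end{equation}

\emph{Entropy.} The chain rule in time order gives $H(\omega')\le n(k+1)+n\Hs(P')+\mathsf N$. On the other hand,
\begin{align*}
 H(\omega')&\ge H(Y^n)+H(X'^{\,n}\mid\omega)\\
 &=H(Y^n)+\sum_tP(Z_t=0)H(X_t\mid G_t,Z_t=0,Y_t)\\
 &\ge H(Y^n)+n\bigl(\Hs(P)-1-\beta K-\iota\bigr).
\end{align*}
The last line uses
$H(X_t\mid G_t)\le1+KP(Z_t=1)+P(Z_t=0)H(X_t\mid G_t,Z_t=0)$.
Now~\eqref{eq:rate}, \eqref{eq:flags}, and~\eqref{eq:dep} prove the first assertion.

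For $P=P_0$, take $Q=P_0$ and $\tau=0$. No flag is raised, so $\beta=0$ and $\iota\le c$. The terms $k+1$ and $1$ in the entropy estimates bound entropies of flags and can be omitted. This proves the second assertion.
\end{proof}

\subsection{Iteration}

\begin{proposition}\label{prop:iterate}
We have $2R\le K+c$. For $0<\delta\le1$, the numbers
\[
 d_1=c+2,\qquad d_{j+1}=2d_j+2+c\,2^{(d_j+1)/\delta}
\]
satisfy~\eqref{eq:master} for every $k\ge1$.
\end{proposition}

\begin{proof}
Lemma~\ref{lem:step} and~\eqref{eq:start} give $K\ge\Hs(P_1)\ge2R-c$. Given $P_j$ of order $j$ with dependence at most $d_j$, apply the lemma with $\tau=(d_j+1)/\delta$. The new surrogate has dependence at most $d_{j+1}$. Since $d_j\ge j$,
\[
 \Hs(P_{j+1})\ge\Hs(P_j)+R-\delta K-(d_{j+1}-d_j).
\]
Summation yields $K\ge(k+1)R-(k-1)\delta K-d_k$. Finally, $d_j\ge\max\{2,c\}$ gives $d_{j+1}\le4d_j2^{2d_j/\delta}\le2^{4d_j/\delta}$.
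\end{proof}

\section{Weak Ports and Successive Observation}\label{sec:ports}

\subsection{Reading a separated family}

For an integer $B$, call nonempty sets $E_1,\ldots,E_N\subseteq\{0,1\}^K$ a \emph{$B$-separated family} if all their points have the same weight modulo $B^2$, distinct sets are at distance greater than $2B$, and $\log N\le B^{5/4}$. Implied constants in this subsection are absolute; in particular, they do not depend on $K$.

\begin{lemma}[Weak port]\label{lem:port}
If $B$ exceeds an absolute constant, every $B$-separated family has the following properties.
\begin{enumerate}
\item[(a)] The deterministic port that outputs $y$ on $E_y$ and $\bot$ elsewhere has $C_0\le2$.
\item[(b)] Some port with outputs $1,\ldots,N,\bot$ outputs $y$ with certainty on each $E_y$ and has $C_0=O(1/\sqrt{\log B})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $U=B^{1/16}$ and $\Delta(x)=\min_y\dist(x,E_y)$. Both ports output the index of the nearest set with probability $\varphi(x)$ and otherwise erase. For (a), $\varphi=\ind\{\Delta=0\}$. For (b), take
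\begin{equation}
 \varphi(x)=\left(1-\frac{\ln(1+\Delta(x))}{\ln U}\right)_+.\label{eq:profile}
\end{equation}
In both cases $\varphi$ vanishes where $\Delta>U$. Fix a product input law, and write
\[
 v_i=\Var X_i,\quad a=\sum_iv_i,\quad p_y=\Prb(Y=y),\quad p=\sum_{y=1}^Np_y.
\]
We may assume $a>0$. Then
\begin{equation}
 I(X;Y)\le I(X;\ind\{Y\ne\bot\})+\Gamma,\qquad
 \Gamma=\sum_{y=1}^Np_y\log(p/p_y).\label{eq:two-terms}
\end{equation}
We prove $\Gamma=O(B^{-1/16})$ for both ports, which gives (a). We then bound the first term for~\eqref{eq:profile}.

\emph{Three preliminary inequalities.} Let $\partial_if$ be the difference of $f$ along coordinate $i$, and let $\Ent g=\E[g\ln g]-\E g\ln\E g$. For real $f$ and positive $g$,
\begin{equation}
 \Var f\le\sum_iv_i\E(\partial_if)^2,\qquad
 \Ent g\le\sum_iv_i\E[\partial_ig\;\partial_i\ln g].\label{eq:tensor}
\end{equation}
Indeed, under a product law, $\Var$ and $\Ent$ are each bounded by the sum of their expected one-coordinate versions~\cite[Theorems 3.1 and 4.10]{BLM}. In one coordinate, Jensen's inequality gives $\Ent g\le\operatorname{Cov}(g,\ln g)$.

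The characteristic function of $|X|$ at $\theta$ has modulus at most $\exp(-2a\sin^2(\theta/2))$. By Fourier inversion modulo $B^2$, each residue has probability at most
\[
 B^{-2}\Bigl(1+2\sum_{j\ge1}e^{-8aj^2/B^4}\Bigr)\le B^{-2}+a^{-1/2}.
\]
A point with $\Delta\le u$ has one of at most $2u+1$ residues. Therefore
\begin{equation}
 \Prb(\Delta\le u)\le(2u+1)(a^{-1/2}+B^{-2})\quad(u\ge0),\qquad
 p\le3U(a^{-1/2}+B^{-2}).\label{eq:anti}
\end{equation}

\emph{The term $\Gamma$ when $a\le B/8$.} Two independent inputs can produce different unerased outputs only if their distance exceeds $B$. That distance is a sum of independent Bernoulli variables with total mean $2a\le B/4$. With $p_*=\max_yp_y$, Chernoff's bound gives
\[
 p(p-p_*)\le\sum_{y\ne z}p_yp_z\le(e/4)^B.
\]
Since $h_2(u)\le2\sqrt u$,
\[
 \Gamma\le p\,h_2(1-p_*/p)+(p-p_*)\log N\le(2+B^{5/4})(e/4)^{B/2}.
\]

\emph{The term $\Gamma$ when $a>B/8$.} Let $m_y=\Prb\{\dist(X,E_y)\le B\}$. These events are disjoint, so $\sum_ym_y\le1$. Call $y$ \emph{regular} if $p_y\ge B^{-3/2}\max\{m_y,1/N\}$. The other indices have total probability $q\le2B^{-3/2}$ and contribute at most $q\log(N/q)=O(B^{-1/4})$ to $\Gamma$.

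Fix a regular $y$, and put
\[
 u(x)=(B-\dist(x,E_y))_+,\qquad g=u^6+p_y,\qquad
 \mu=\E u^6\ge(B/2)^6p_y.
\]
On an edge of the cube where $u$ takes the values $j$ and $j+1$, with $j\ge1$,
\[
 \partial_ig\;\partial_i\ln g\le6(j+1)^5\cdot6/j\le72(j+1)^4.
\]
For $j=0$, the product is $\ln(1+1/p_y)\le B^3$, because $1/p_y\le B^{3/2}N$. On all other edges it is zero. Considering separately $u+1\le B^{3/4}$ and $u+1>B^{3/4}$ shows that $(u+1)^4\le B^3+64u^6B^{-3/2}$. Thus, at every $x$ and for every $i$,
\[
 \partial_ig\;\partial_i\ln g
 =O\bigl(B^3\ind\{\dist(x,E_y)\le B\}+u(x)^6B^{-3/2}\bigr).
\]
Regularity gives $B^3m_y\le B^{9/2}p_y\le64\mu B^{-3/2}$. By~\eqref{eq:tensor}, $\Ent g=O(a\mu B^{-3/2})$.

For a lower bound, use the variational inequality $\Ent g\ge\E[gf]-\E g\,\ln\E e^f$ with
$f=\ln(1/m_y)\ind\{\dist(\cdot,E_y)\le B\}$. Since $\E e^f\le2$ and $\E g\le2\mu$, it gives $\Ent g\ge\mu\ln(1/m_y)-2\mu\ln2$. Hence $\ln(1/m_y)=O(1+aB^{-3/2})$, and regularity yields
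\[
 \log(1/p_y)=O\bigl(\log B+\min\{B^{5/4},aB^{-3/2}\}\bigr).
\]
The minimum is at most the geometric mean $\sqrt a\,B^{-1/8}$. By~\eqref{eq:anti}, the regular indices contribute at most
\[
 O\bigl(U(a^{-1/2}\log B+B^{-1/8}+B^{-3/4})\bigr)=O(B^{-1/16}).
\]

\emph{The erasure flag for~\eqref{eq:profile}.} From $|h_2(u)-h_2(v)|\le h_2(|u-v|)$, we obtain
\begin{equation}
 I(X;\ind\{Y\ne\bot\})=h_2(p)-\E h_2(\varphi)\le2\sqrt{\E|\varphi-p|}.\label{eq:flag-info}
\end{equation}
If $a\ge B$, then $\E|\varphi-p|\le2p=O(B^{-7/16})$. Suppose $a<B$, and put $\nu=1+\E\Delta$. By~\eqref{eq:tensor}, $\Var\Delta\le a$. For $0<\epsilon\le1/2$, Chebyshev's inequality and~\eqref{eq:anti} give
\[
 \Prb(1+\Delta\le\epsilon\nu)\le
 \min\left\{\frac{4a}{\nu^2},\frac{4\epsilon\nu}{\sqrt a}\right\}\le4\epsilon^{2/3},
\]
where the last step takes the geometric mean with weights $1/3$ and $2/3$. The negative part of $\ln((1+\Delta)/\nu)$ therefore has mean at most $\ln2+\int_{\ln2}^\infty4e^{-2t/3}\,dt<5$. Its positive part has mean at most $\E(1+\Delta)/\nu=1$. So $\varphi$ is within $6/\ln U$ of a constant in mean absolute value, and $\E|\varphi-p|\le12/\ln U$. Equations~\eqref{eq:two-terms} and~\eqref{eq:flag-info} prove (b).
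\end{proof}

The exponent $5/4$ exceeds one. Below, $O(B)$ known bits will place the input in a $B$-separated family, so each reading can reveal polynomially more bits than were needed to select its port.

\subsection{Hashing against all product laws}

\begin{lemma}\label{lem:hash}
Let $f$ be a function on $\{0,1\}^K$, and let $2\log K\le r\le K$. Assign independent uniform strings $\xi(j)\in\{0,1\}^r$ to its values. With probability tending to one as $K\to\infty$, uniformly in $f$ and $r$, the following holds. For every product law $\pi$ there is a set $\mathcal J_\pi$ of at most $K^4$ values such that
\begin{equation}
 \pi\{f(X)\notin\mathcal J_\pi,\ \xi(f(X))=s\}\le2/K
 \qquad\text{for all }s\in\{0,1\}^r.\label{eq:hash}
\end{equation}
\end{lemma}

\begin{proof}
First let the coordinate means of $\pi$ be multiples of $K^{-2}$, and let $\mathcal J_\pi$ consist of the values with probability above $K^{-4}$. Multiplied by $K^4$, the left side of~\eqref{eq:hash} is a sum of independent $[0,1]$-valued variables with total mean at most $K^2$. It exceeds $K^3$ with probability at most $\exp((e-1)K^2-K^3)$. A union bound covers all of the at most $(K^2+1)^K2^K$ pairs $(\pi,s)$. Every product law is within total variation distance $1/K$ of one of these laws, and we use the set belonging to that law.
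\end{proof}

Suppose~\eqref{eq:hash} holds. Consider a deterministic port whose output $Y$ is either $f(X)$ or $\bot$, and is $\bot$ whenever $\xi(f(X))\ne s$. Let $Y'$ equal $Y$ when $Y\in\mathcal J_\pi$ and $\bot$ otherwise. Define $Y''$ in the same way from the complement of $\mathcal J_\pi$. Under $\pi$, the variable $Y''$ is unerased with probability at most $2/K$ and has at most $2^K$ unerased values. Hence
\begin{equation}
 I(X;Y)\le H(Y')+H(Y'')\le H(Y')+3.\label{eq:split}
\end{equation}

\subsection{Successive identification of a nearby codeword}

\begin{proposition}\label{prop:refine}
For $0<\eta<1/2$ there are constants $B_\eta,C_\eta,K_\eta$ with the following property. Let $K\ge K_\eta$, and let $B_0$ be an integer with $B_\eta\le B_0\le\log K$. Put $B_{l+1}=\lceil B_l^{6/5}\rceil$, and let $L$ be the first index with $B_L\ge2\log K$. Then $L=O(\log\log\log K)$, and there are at most $2^{(\log K)^2}$ ports and a deterministic adaptive procedure with readings $0,\ldots,L+1$ such that:
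\begin{enumerate}
\item[(a)] for at least a fraction $1-\eta$ of the inputs $x$, held constant during the procedure, no reading is erased and the last identifies a point within distance $\eta K$ of $x$;
\item[(b)] all ports for reading $l$ have $C_0\le\gamma_l$, where $\gamma_l>0$ and $\sum_l\gamma_l\le C_\eta B_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
With $B_\eta\ge3$, we have $\log B_l\ge(6/5)^l$, which bounds $L$. Also, $B_L=O((\log K)^{6/5})$.

Put $\rho=\lfloor\eta K\rfloor$, and let $v(j)$ be the fraction of the cube in a ball of radius $j$. For $j\ge\rho$, we have $\binom K{j+1}\le\eta^{-1}\binom Kj$, so $v(j+1)\le\theta v(j)$ with $\theta=1+1/\eta$. Set
\[
 \lambda=\ln(4/\eta),\qquad M=\lceil\lambda/v(\rho)\rceil,\qquad
 \kappa=\lceil1+2\log\theta\rceil.
\]
Choose independent uniform codewords $w_1,\ldots,w_M\in\{0,1\}^K$ and independent uniform strings $\xi(0),\ldots,\xi(M)$ of length $\kappa B_L$. Let $f(x)$ be the least $j$ with $\dist(x,w_j)\le\rho$, or zero if there is none.

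Call $x$ \emph{good} if $f(x)\ne0$ and, for every $l\le L$, there is no $j\ne f(x)$ such that $\dist(x,w_j)\le\rho+2B_l$ and $\xi(j)$ agrees with $\xi(f(x))$ in its first $\kappa B_l$ bits. A union bound over ordered pairs of codewords shows that a given $x$ fails to be good with probability at most
\[
 e^{-\lambda}+\sum_lM^2v(\rho)v(\rho+2B_l)2^{-\kappa B_l}
 \le\frac\eta4+(\lambda+1)^2\sum_l2^{-B_l}\le\frac\eta2,
\]
provided $B_\eta$ is large enough. With probability at least one half, a fraction at least $1-\eta$ of the points are good. Conditional on the codewords, Lemma~\ref{lem:hash} applies to $f$ and $\xi$ with $r=\kappa B_L$. For large $K$, we can therefore fix a realization with both properties.

For good $x$, define the labels
\[
 \Lambda_l(x)=\bigl(\text{the first $\kappa B_l$ bits of }\xi(f(x)),\ \ |x|\bmod B_l^2\bigr).
\]
The definition of a good point and the inequality $B_l^2>2B_l$ imply that, for good $x,x'$,
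\begin{equation}
 \Lambda_l(x)=\Lambda_l(x'),\ \dist(x,x')\le2B_l
 \quad\Longrightarrow\quad f(x)=f(x'),\ |x|=|x'|.\label{eq:separate}
\end{equation}

Reading $0$ outputs $\Lambda_0(x)$ on good points and erases elsewhere. We may take $\gamma_0=\kappa B_0+2\log B_0+1$.

Suppose reading $l<L$ returned $s$. Partition the good points with $\Lambda_l=s$ according to $\Lambda_{l+1}$. By~\eqref{eq:separate}, the parts are at distance greater than $2B_l$. Their weights agree modulo $B_l^2$. The logarithm of their number is at most $\kappa B_{l+1}+2\log B_{l+1}\le B_l^{5/4}$ when $B_\eta$ is large. For reading $l+1$, use the port of Lemma~\ref{lem:port}(b) for this family. It returns $\Lambda_{l+1}(x)$ on these points, and $\gamma_{l+1}=O(1/\sqrt{\log B_l})$. These bounds have sum $O(1)$.

Suppose reading $L$ returned $s$. The last port outputs $f(x)$ if $x$ is good and $\Lambda_L(x)=s$, and erases otherwise. Fix a product law $\pi$ and apply~\eqref{eq:split}. The nonempty sets
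\[
 \{x\text{ good}:\Lambda_L(x)=s,\ f(x)=j\},\qquad j\in\mathcal J_\pi,
\]
if there are any, form a $B_L$-separated family, by~\eqref{eq:separate} and $4\log K\le2B_L\le B_L^{5/4}$. Lemma~\ref{lem:port}(a) gives $H(Y')\le2$, so we may take $\gamma_{L+1}=5$.

On every good input the procedure finds $w_{f(x)}$ without an erasure. The number of ports is at most $1+\sum_{l\le L}2^{\kappa B_l}B_l^2\le2^{(\log K)^2}$ for large $K$.
\end{proof}

\subsection{Ordinary channels with feedback}

When the outputs are fed back, additional senders can take over the selection of ports.

\begin{theorem}[Feedback gain with binary inputs]
Among ordinary multiple-access channels with $K$ binary senders, a finite output alphabet, and positive sum capacity, the supremum of the ratio of the sum capacities with and without noiseless feedback is $\Theta(K)$. Along any sequence of such channels with $K\to\infty$ and ratio $\Omega(K)$, the sum capacity without feedback tends to zero.
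\end{theorem}

\begin{proof}
The upper bound and the last assertion follow from Theorem~\ref{thm:upper} with one port, as in the remark after Theorem~\ref{thm:lower}.

For the lower bound, let $K$ be large. Take the channel from the proof of Theorem~\ref{thm:lower} with $K'=\lfloor K/2\rfloor$ senders and $c=1/\log\log\log K'$. Its causal sum capacity is at least $\alpha K'c/2$. Index its ports by strings of $B=\lceil(\log K)^2\rceil$ bits. Replace each bit by $0^{B+1}1^{B+1}$ or $1^{B+1}0^{B+1}$ according to its value, and pad with zeros to length $K-K'$. The resulting words, regarded as singletons, form a $B$-separated family.

Build an ordinary channel as follows. Pass the input $X'$ of the last $K-K'$ senders through the port of Lemma~\ref{lem:port}(b), obtaining an index or an erasure $S$. Apply port $S$ to the input $X$ of the first $K'$ senders, and erase if $S=\bot$. Under any product law, $X$ is independent of $(X',S)$, so
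\[
 I(X,X';Y)\le I(X';S)+I(X;Y\mid S)\le O(1/\sqrt{\log B})+c\le2c.
\]
With feedback, the last senders run the deterministic observation policy and transmit the word for the required port. That port is then selected with certainty. The ratio is at least $\alpha K'/4$.
\end{proof}

\section{Conclusion}

The equality between causal and best-port capacity in~\cite{Meng} does not extend to general ports. With binary senders and no hidden state, causal observation can multiply the sum capacity by a factor proportional to $K$. The input alphabet nevertheless limits the rate. The extremal rate per sender tends to one half when $5\log K\le c=o(K)$, to one third when $(\log K)^{0.9}\le c=o(\log K)$, and to zero when $c$ is fixed. Feedback does not change these limits.

Two gaps remain. For fixed $c$, we have placed $F_K(c)$ only between the orders $K/\log\log\log K$ and $K/\log^*K$. We have also matched~\eqref{eq:stairs} only for $k=1$ and $k=2$. The many-sender constructions are nonexplicit and use port sets and output alphabets that grow with $K$. Fixing either of these would give a different extremal problem.

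\end{document}
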